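# Sharp Accuracy Limits for Caputo Derivative Formulas Based on Equispaced Hermite Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hermite Neural Solver (HNS) of Hou, Ma, Ying and Li approximates a Caputo derivative of order $\alpha\in(0,1)$ from derivatives of orders $0,\dots,q-1$ at $N+1$ equispaced times. Its formula has degree $p=2q-1$ and order $p+1-\alpha$, and it amplifies absolute data errors by a factor of order $N^\alpha$. We determine how much more accuracy these data allow. Fix $p\ge3$, and consider functions analytic and bounded by one in a Bernstein ellipse with parameter $\rho$. Among all formulas with this amplification, linear or not, the least worst-case error at the final time is
$$\rho^{-(\frac12+o(1))\sqrt{(p^2-1)N\log N}}.$$
Function values alone cannot beat $e^{-C\sqrt N}$ under the same restriction. Both facts follow from a general law for subexponential amplification, in which each derivative order contributes one additive term. We also show that polynomials whose derivatives of orders $0,\dots,q-1$ are bounded by one on the grid have the sharp boundedness threshold $\sqrt{q(q-1)N\log N}$ in their degree, for each fixed $q\ge2$.

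## 1. Introduction

Time-fractional differential equations model systems with memory. Neural network solvers for these equations need a numerical formula for the Caputo derivative, because automatic differentiation only produces derivatives of integer order. Fractional physics-informed networks [2] use the L1 formula [3], which has order $2-\alpha$ and reads only function values.

Hou, Ma, Ying and Li [1] observed that a network also supplies derivative values at the time nodes. Their HNS uses these in a piecewise Hermite interpolant of degree $p$, and their Theorem 2 bounds the resulting error by $O(N^{-(p+1-\alpha)})$. They argue that derivative data remove a limitation of formulas based on function values, and they name rounding errors and the Runge phenomenon as obstacles to higher degrees. Their trial functions are analytic in time, as are most of their test solutions. It is therefore natural to ask what the best use of these data is for analytic functions, when error amplification must stay under control.

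For function values, the corresponding recovery problem is well understood. Platte, Trefethen and Kuijlaars [4] proved that stable recovery from equispaced samples converges at best root-exponentially. Their proof uses a polynomial inequality of Coppersmith and Rivlin [5], which Rakhmanov [6] refined. Later work treats other node distributions [7] and convergence to a finite tolerance [8]. For derivative data, [9] gives a least-squares construction, and [10] analyzes fractional derivatives of one-point and two-point Hermite interpolants. We know of no earlier sharp relation between accuracy and conditioning for equispaced Hermite data.

The main difficulty is that Hermite data have several precisions at once. Across a step of length $1/N$, an error $\delta$ in the $j$th derivative changes the function by about $\delta N^{-j}$. The number of data that effectively constrain a polynomial near a node thus depends on how large the polynomial is there. In this paper we describe this effect by an equilibrium problem with several levels, and we obtain matching upper and lower bounds. Our contributions, for fixed $p$ and $N\to\infty$, are the following.

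- We prove a lower bound on the final-time error, over a Bernstein class, of every formula with a prescribed subexponential condition number in the ranges of Theorem 1. The constant in the exponent is exact.
- We attain this exponent with linear formulas. For $p\ge3$ and equal absolute data errors, they improve the algebraic rate of [1] to $\exp(-c\sqrt{N\log N})$ with no loss of conditioning.
- We prove a Coppersmith–Rivlin theorem for Hermite data, with the exact threshold degree.

## 2. Preliminaries

### 2.1 The Caputo Derivative and Hermite Data

Fix $\alpha\in(0,1)$, $\rho>1$ and an integer $q\ge1$, and put $p=2q-1$. The time interval is $[0,1]$, with nodes $t_k=k/N$ and maximum norm $\|\cdot\|_\infty$. We approximate
$$Lu={}^C_0D_t^\alpha u(1)=\frac1{\Gamma(1-\alpha)}\int_0^1\frac{u'(t)}{(1-t)^\alpha}\,dt .$$
We write $\mathbb P_n$ for the real polynomials of degree at most $n$, and $x_+=\max(x,0)$. Positive constants $c,C$ may depend on fixed parameters, but not on $N$.

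Splitting the integral at $1-1/N$ and integrating the first part by parts gives, for Lipschitz $u$,
$$|Lu|\le CN^\alpha\big(\|u\|_\infty+\|u'\|_\infty/N\big).\tag{1}$$
If also $u(0)=u(1)=0$, then
$$Lu=-\frac{\alpha}{\Gamma(1-\alpha)}\int_0^1\frac{u(t)}{(1-t)^{1+\alpha}}\,dt.\tag{2}$$

For $1\le\omega\le N$, we measure Hermite data by
$$\|u\|_{N,\omega}=\max_{0\le j<q,\ 0\le k\le N}\omega^{-j}|u^{(j)}(t_k)|.$$
The choice $\omega=1$ gives all data the same absolute precision, which is an idealized model of automatic differentiation. The choice $\omega=N$ gives derivatives only the precision of difference quotients.

**Definition 1.** A *formula* is any real function $\Phi[u]$ of the data $u^{(j)}(t_k)$, $0\le j<q$, $0\le k\le N$. Its *condition number* is the least $\kappa$ such that $|\Phi[u]-\Phi[\tilde u]|\le\kappa\|u-\tilde u\|_{N,\omega}$ for all $u,\tilde u$.

**Definition 2.** Let $\mathcal A_\rho$ consist of the functions that are real on $[0,1]$, and analytic and bounded by one inside the Bernstein ellipse of $[0,1]$ with parameter $\rho$. Set
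$$E_N(\kappa)=\inf_\Phi\sup_{u\in\mathcal A_\rho}|Lu-\Phi[u]|,$$
where $\Phi$ ranges over formulas with condition number at most $\kappa$. Let $d_N(\kappa)$ be the largest $n$ for which such a formula is exact on $\mathbb P_n$.

### 2.2 The Hermite Formula

The HNS formula is $\Phi[u]=L(Hu)$, where $Hu$ is the piecewise two-point Hermite interpolant of degree $p$.

**Conditioning.** Scaling gives $\|Hu\|_\infty+\|(Hu)'\|_\infty/N\le C\|u\|_{N,\omega}$, so the condition number is $O(N^\alpha)$ by (1). The basis function of $u(t_N)$ increases from $0$ to $1$ on the last step, so its weight is at least $N^\alpha/\Gamma(1-\alpha)$. The condition number is therefore of exact order $N^\alpha$.

**Accuracy.** For $u=t^{p+1}$, the remainder on $[t_{k-1},t_k]$ is $(t-t_{k-1})^q(t-t_k)^q$. It has the same sign on all steps, and the last step contributes $cN^{-(p+1-\alpha)}$ to the modulus of (2). Thus the order proved in [1] is exact even on $\mathcal A_\rho$.

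**Remark 1.** This saturation is a property of one formula. What limit is imposed by the data themselves? Section 3 answers this question.

## 3. Methodology

### 3.1 A Review of Impossibility Theorems

A polynomial of degree $n\le N$ that is bounded by one on the grid can be as large as $\exp(cn^2/N)$ between the nodes [5]. The argument of [4] divides such a polynomial by its maximum on an ellipse. The result is an analytic function that a well-conditioned method cannot distinguish from zero. Precise growth rates come from equilibrium measures whose density is bounded by that of the nodes [6, 11, 12].

Applying this theory to $P^{(q-1)}$ ignores the lower derivatives. Treating each node as $q$ coincident nodes ignores their different precisions. We instead let the density depend on the potential, with one more unit of density at each of $q$ levels.

### 3.2 Optimal Formulas for Hermite Data

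For a degree $n$, define $\Phi_n[u]=\sum_{j,k}c_{jk}u^{(j)}(t_k)$ by the linear program
$$\text{minimize }\sum_{j,k}\omega^j|c_{jk}|\quad\text{subject to}\quad\Phi_n[P]=LP\ \text{ for all }P\in\mathbb P_n.\tag{3}$$
This is the Hermite analogue of the minimal differentiation formulas of Davydov and Schaback [13]. The weights do not depend on $u$ or $\rho$, so they can be computed before training.

**Theorem 1.** *Fix $q,\alpha,\rho$. Let $\kappa$ and $\omega\in[1,N]$ depend on $N$, with $\log\kappa=o(N)$. Assume that one of the following holds:*

*(a) $\kappa N^{-\alpha}\to\infty$;*

*(b) $q\ge2$, $\omega=1$ and $\liminf\kappa>1/\Gamma(2-\alpha)$.*

*Put*
$$\Lambda=\sum_{j=0}^{q-1}\Big(\log\big[\kappa N^{-\alpha}(N/\omega)^j\big]\Big)_+ .$$
*Then, as $N\to\infty$,*
$$d_N(\kappa)=(1+o(1))\sqrt{2N\Lambda},\qquad E_N(\kappa)=\rho^{-(1+o(1))\sqrt{2N\Lambda}}.$$
*The linear formula (3) with $n=d_N(\kappa)$ has condition number at most $\kappa$ and attains this rate.*

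The same analysis determines
$$K_q(n,N)=\sup\{\|P\|_\infty:\ P\in\mathbb P_n,\ \|P\|_{N,1}\le1\}.$$

**Theorem 2.** *Fix $q\ge2$. If $n^2/N\to\infty$ and $n=o(N)$, then*
$$\log K_q(n,N)=\Big(\frac{n^2}{2qN}-\frac{q-1}2\log N\Big)_++o\Big(\frac{n^2}N\Big).$$
*Moreover, let $n_*=\sqrt{q(q-1)N\log N}$ and fix $\varepsilon\in(0,1)$. If $n\le(1-\varepsilon)n_*$, then $K_q(n,N)\to1$. If $n\ge(1+\varepsilon)n_*$, then $K_q(n,N)\ge N^c$ for large $N$.*

Both theorems are proved in the Appendix.

**Remark 2.** The case $q=1$ of Theorem 1 corresponds to Rakhmanov's equilibrium problem and is included for comparison. Applied to $P^{(q-1)}$, that problem accounts only for the last term of $\Lambda$, and it gives boundedness up to degree about $\sqrt{2(q-1)N\log N}$. The true threshold is larger by the factor $\sqrt{q/2}$.

## 4. Results

We now apply Theorem 1 to the questions raised by HNS. We take $\omega=1$ unless stated otherwise.

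### 4.1 The condition number of HNS

Let $\kappa\asymp N^\alpha$ and $p\ge3$. Then $\Lambda\sim\frac12q(q-1)\log N$, and hence
$$E_N(\kappa)=\rho^{-(\frac12+o(1))\sqrt{(p^2-1)N\log N}}.$$
For $p=1$, apply case (a) with the larger condition number $N^\alpha e^{\psi}$, where $\psi\to\infty$ arbitrarily slowly. Monotonicity in $\kappa$ then gives $E_N(\kappa)\ge e^{-C\sqrt N}$. Derivative data therefore pass the barrier for function values, while geometric convergence remains impossible.

### 4.2 Bounded condition numbers

For $p\ge3$ and a constant $\kappa>1/\Gamma(2-\alpha)$, we obtain
$$E_N(\kappa)=\rho^{-(1+o(1))\sqrt{(q-1)(q-2\alpha)N\log N}}.$$
The threshold for $\kappa$ cannot be lowered. The function $u=t$ has $\|u\|_{N,1}=1$ and $Lu=1/\Gamma(2-\alpha)$. Comparing a small multiple of it with zero shows that $E_N(\kappa)$ stays bounded away from zero for any constant $\kappa<1/\Gamma(2-\alpha)$.

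**Table 1.** The HNS error and the optimal exponent $\log_\rho(1/E_N)$, to leading order.

| $p$ | HNS error | Optimal exponent, $\kappa\asymp N^\alpha$ | Optimal exponent, constant $\kappa>1/\Gamma(2-\alpha)$ |
|---|---|---|---|
| 3 | $\asymp N^{-(4-\alpha)}$ | $\sqrt{2N\log N}$ | $\sqrt{(2-2\alpha)N\log N}$ |
| 5 | $\asymp N^{-(6-\alpha)}$ | $\sqrt{6N\log N}$ | $\sqrt{(6-4\alpha)N\log N}$ |

### 4.3 Derivative values versus a finer grid

Let $\kappa=N^b$ with fixed $b>\alpha$. Function values on $qN$ steps give the exponent $\sqrt{2(b-\alpha)qN\log N}$. Hermite data on $N$ steps give the same exponent if $\omega=N$. If $\omega=1$, they give
$$\sqrt{\big(2(b-\alpha)+q-1\big)\,qN\log N}.$$
For asymptotically equal amounts of data, the leading-order advantage of derivative values thus comes entirely from their being more precise than difference quotients.

### 4.4 Network trial functions

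The lower bound persists if $\mathcal A_\rho$ is restricted to trial functions $tf(t;\theta)+u_0$, where $f$ is a one-hidden-layer GELU network of unrestricted width. We use the density argument of [14]. The GELU function $g$ is entire and not a polynomial, and $\partial_w^kg(wt+b)|_{w=0}=t^kg^{(k)}(b)$. Difference quotients in $w$ therefore approximate every polynomial locally uniformly in $\mathbb C$. The lower bound in Appendix D uses only zero and one polynomial. After halving that polynomial, its approximants eventually lie in $\mathcal A_\rho$, and the bound passes to them by continuity.

### 4.5 An initial singularity

The upper bound does not extend to functions with a $t^\alpha$ singularity. For $N\ge8$, put $\tau=1/(N\log N)$ and use a standard Blaschke product:
$$u(z)=z^\alpha\Big(\frac z{z+\tau}\Big)^q\prod_{k=1}^N\Big(\frac{t_k-z}{t_k+z}\Big)^{2q}.$$
This function is analytic for $\operatorname{Re}z>0$ and satisfies $|u(z)|\le|z|^\alpha$ there. All its Hermite data vanish. It is nonnegative on $[0,1]$, and it is at least $c\tau^\alpha$ on $[\tau/2,\tau]$ because $\tau\sum_k1/t_k\le C$. By (2), every formula has error at least $c(N\log N)^{-1-\alpha}$ on $u$ or on zero.

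## 5. Conclusion and Discussion

For fixed $p$ and the condition numbers of Theorem 1, we have found the optimal error exponent for the Caputo derivative of an analytic function from equispaced Hermite data. The result confirms the premise of [1] that accurate derivative values overcome a limitation of function values. It also shows how far the formula of [1] is from the best use of those values.

Our results are asymptotic and concern the derivative formula. They do not address network training, the stability of time stepping with (3), or rounding in the computation of its weights. The case in which $p$ grows with $N$ is not treated here.

## Appendix

### A. An Equilibrium Problem with Several Levels

We rescale the grid to the integers $0,\dots,N$. Let $\ell\ge0$, which may depend on $N$. Call a real polynomial $Y$ *admissible* if
$$|Y^{(j)}(k)|\le e^{(q-1-j)\ell}\qquad(0\le j<q,\ 0\le k\le N).$$
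Define $B$ and $v>0$ by
$$B(x)=\sum_{i=0}^{q-1}(x-i\ell)_+,\qquad B(v)=\frac{n^2}{2N}.$$
On $[0,\infty)$, the slope of $B$ lies between $1$ and $q$. In Appendices A–C we assume $n=o(N)$ and $n^2/N\to\infty$, so that $v\asymp n^2/N\to\infty$. All estimates are uniform in $\ell$. The index $i$ ranges over $0,\dots,q-1$, and $\mathrm i$ is the imaginary unit.

**Lemma 1.** *Fix $\gamma\in[1/2,2]$ and an integer $r\ge0$, and let $J=[r,N-r]$. For large $N$ there are a density $\sigma\ge0$ on $J$ of mass $n$ and a constant $\lambda$ such that*
$$V(z)=\int_J\log|z-y|\,\sigma(y)\,dy-\lambda$$
*has the following properties.*

1. *Almost everywhere on $J$, we have $\gamma\,\#\{i:i\ell<V\}\le\sigma\le\gamma\,\#\{i:i\ell\le V\}$.*
2. *$V\ge0$ on $\mathbb C$. The maximum $V_*=\max_JV$ equals $V(r)$, and it satisfies $V_*\asymp v$ and $|V_*-v|\le(2q|\gamma-1|+o(1))v$.*
3. *With $\eta=Cv^{3/4}$, we have $|V(z)-V(x)|\le\eta$ whenever $x\in J$ and $|z-x|\le v^{1/4}$.*

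**Proof.** Consider functions $0\le\sigma_i\le\gamma$ on $J$ whose sum $\sigma$ has mass $n$, and minimize
$$-\frac12\iint\log|x-y|\,\sigma(x)\sigma(y)\,dx\,dy+\sum_i i\ell\int\sigma_i .$$
The constraint set is nonempty and weakly compact in $L^2(J)^q$. The functional is weakly continuous, since its kernel is square integrable. Hence a minimizer exists.

Let $U=\log|\cdot|*\sigma$ for this minimizer. By first variation, the minimizer also minimizes the linear functional $\sum_i\int(i\ell-U)\tilde\sigma_i$ over the constraint set. Mass therefore fills the places where $i\ell-U$ is smallest. That is, for some $\lambda$, almost everywhere $\sigma_i=\gamma$ where $U-\lambda>i\ell$, and $\sigma_i=0$ where $U-\lambda<i\ell$. This proves property 1.

The function $V$ is continuous and tends to $+\infty$ at infinity. By property 1 it is harmonic on the bounded open set $\{V<0\}$. The minimum principle shows that this set is empty.

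On $\mathbb R$, the function $V$ is locally absolutely continuous, with
$$V'(x)=\mathrm{p.v.}\!\int\frac{\sigma(y)}{x-y}\,dy\in L^2(\mathbb R).$$
Since $V'=0$ almost everywhere on each level set, property 1 gives $\gamma\,(B\circ V)'=\sigma V'$ almost everywhere on $J$. Integrate this from $r$ to $x\in J$. The interaction of $[r,x]$ with itself vanishes because the Hilbert transform is antisymmetric. We obtain
$$\gamma\big[B(V(r))-B(V(x))\big]=\int_r^x\!\int_x^{N-r}\frac{\sigma(y)\sigma(y')}{y'-y}\,dy'\,dy\ \ge0.\tag{4}$$
This is a force balance of Pohozaev type, analogous to Rice's integral for cohesive cracks [15]. It shows that $V(r)=V_*$.

Integrating (4) over $x\in J$ cancels the denominator and gives
$$\gamma|J|\,B(V_*)-\gamma\int_JB(V)=\frac{n^2}2 .$$
Since $\sigma\ge\gamma$ where $V>0$, we have $0\le\gamma\int_JB(V)\le nB(V_*)$. Thus $B(V_*)=(1+o(1))B(v)/\gamma$, and the slope bounds for $B$ give property 2.

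Let $g_J$ be the Green function of $\mathbb C\setminus J$ with pole at infinity. The maximum principle gives $V\le V_*+ng_J$, and $g_J(z)\le C\sqrt{\operatorname{dist}(z,J)/N}$. Hence $0\le V\le Cv$ on the disc of radius $\sqrt v$ about any $x\in J$. On this disc, the potential of the mass inside it is $O(\sqrt v\log v)$. The rest of $V$ is harmonic and $O(v)$, so its gradient is $O(\sqrt v)$ on the disc of half the radius. This proves property 3. ∎

### B. The Upper Bound for Polynomials

**Proposition 1.** *Uniformly over admissible $Y\in\mathbb P_n$,*
$$\max_{[0,N]}|Y^{(q)}|\le e^{(1+o(1))v}.$$

**Proof.** We compare zeros with growth by Jensen's formula, as in the classical proof of Beurling's sampling theorem. Fix $\gamma\in[1/2,1)$ and a positive integer $r$ with $(1-\gamma)r>2+\log r$. Take $V$ from Lemma 1, and put $G=Y^{(q)}$. We may assume $G\ne0$.

The function $\log|G|-V$ is subharmonic off $J$ and tends to $-\infty$ at infinity. Thus $|G|e^{-V}$ attains its maximum $M$ over $\mathbb C$ at some $x\in J$. Suppose that $M\ge e^{3\eta}$, and put
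$$m=\#\{i:i\ell\le V(x)+\eta\}\in\{1,\dots,q\}.$$
Then $\sigma\le\gamma m$ almost everywhere on $[x-r,x+r]$. At the integers of this interval, the derivatives $Y^{(q-m)},\dots,Y^{(q-1)}$ are bounded by $e^{(m-1)\ell}\le e^{V(x)+\eta}$.

Let $Q$ be the Hermite interpolant of $Y^{(q-m)}$ with multiplicity $m$ at these integers. Since $r$ and $q$ are fixed, for $|z-x|\le r$ and large $N$ we have
$$|Q^{(m)}(z)|\le Ce^{V(x)+\eta}\le Ce^{V(z)+2\eta}\le\tfrac12Me^{V(z)}.$$
Thus $F=G-Q^{(m)}$ satisfies $|F|\le\frac32Me^V$ on this disc, and $|F(x)|\ge\frac12Me^{V(x)}$.

The polynomial $Y^{(q-m)}-Q$ has zeros of multiplicity at least $m$ at consecutive integers. By Rolle's theorem, $F$ has at least $m$ zeros strictly between each consecutive pair. For $1\le t\le r$, it therefore has at least $m(2t-2)$ zeros within distance $t$ of $x$. Jensen's formula, applied to $\log|F|$ and to $V$, yields
$$2m(r-1-\log r)\le\log3+\int_{|y-x|<r}\log\frac r{|y-x|}\,\sigma(y)\,dy\le\log3+2\gamma mr .$$
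This contradicts the choice of $r$.

Hence $M<e^{3\eta}$, and $|G|\le e^{V_*+4\eta}$ on $[0,N]$. Let $N\to\infty$ and then $\gamma\uparrow1$. ∎

### C. A Nearly Extremal Polynomial

A large maximum is not enough for our lower bound, because oscillations could cancel in the Caputo integral. We construct a polynomial for which a single step dominates that integral.

**Proposition 2.** *There is an admissible $Y\in\mathbb P_n$ such that*
$$\max_{[0,1]}|Y|\ge e^{(1-o(1))v}\qquad\text{and}\qquad\Big|\int_0^NY'(s)s^{-\alpha}\,ds\Big|\ge e^{(1-o(1))v}.$$

**Proof.** Fix $\gamma\in(1,2]$ and apply Lemma 1 with $r=0$.

**Step 1: Construction.** For $0\le k<N$, let $I_k=[k,k+1]$ and $m_k=\#\{i:i\ell<\min_{I_k}V\}$. Then $\sigma\ge\gamma m_k$ almost everywhere on $I_k$, and
$$V\le m_k\ell+\eta\ \text{ on }I_k\qquad\text{if }m_k<q.\tag{5}$$
Since $V(0)=V_*>\eta$, we also have $m_k\ge1$ when $k+1\le v^{1/4}$.

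The surplus $S_k=\int_0^k\sigma-\sum_{l<k}m_l$ is nondecreasing, and $S_k\ge(\gamma-1)k$ for $k\le v^{1/4}$. Place $\lfloor S_k\rfloor-\lfloor S_{k-1}\rfloor$ points at each integer $k=1,\dots,N$. Then delete the first $21q$ of these points. The deleted points lie in an interval independent of $N$.

Impose the following homogeneous linear conditions on a real polynomial $G$:

- It vanishes at the remaining points, with multiplicity.
- For $k\ge1$, it is orthogonal on $I_k$ to all polynomials of degree less than $m_k$.
- It is orthogonal on $I_0$ to $\mathbb P_{q-1}$.

There are $n'=n+q-m_0-21q\le n-q$ conditions, so a nonzero solution exists in $\mathbb P_{n'}$. Orthogonality forces $m_k$ sign changes inside $I_k$ for $k\ge1$, and $q$ inside $I_0$. Together with the prescribed zeros, these account for all $n'$ zeros. We can therefore normalize
$$G(s)=\prod_{j\le q}(s-s_j)\prod_{j>q}(1-s/s_j),$$
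where $s_1,\dots,s_q\in(0,1)$ and the other zeros lie in $[1,N]$.

**Step 2: Size of $G$.** Let $\nu$ count the zeros of $G$ together with the deleted points. At integer $y\in[0,N]$, the construction gives $|\nu([0,y])-\int_0^y\sigma|\le q$. Since $\sigma\le2q$, this discrepancy is at most $3q$ for all $y\in[0,N]$. In particular, each $I_k$ contains a bounded number of zeros. Hence
$$\sum_{j>q}s_j^{-2}\le C_1,\qquad|G(\mathrm i)|\le C.$$

For real $s\ne0$, let $f(y)=\log(|s+\mathrm i-y|/|\mathrm i-y|)$. This function is bounded in modulus by $\log(1+|s|)$, vanishes at $\pm\infty$, and has at most two critical points. Its total variation is therefore at most $4\log(1+|s|)$. Integration by parts gives
$$\int f\,d\nu\le V(s+\mathrm i)-V(\mathrm i)+15q\log(1+|s|).$$
The deleted points contribute at least $21q\log(1+|s|)-C$ to the left side. The zeros contribute $\log|G(s+\mathrm i)/G(\mathrm i)|$.

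Because $\sigma$ is bounded, $0\le V(x+\mathrm i)-V(x)\le C$ for all real $x$. Because the zeros are real, $|G(s)|\le|G(s+\mathrm i)|$. We conclude that
$$|G(s)|\le C(1+|s|)^{-6q}e^{V(s)-V_*}\qquad(s\in\mathbb R).\tag{6}$$

**Step 3: Admissibility.** Define
$$Z(s)=\frac1{(q-1)!}\int_s^N(y-s)^{q-1}G(y)\,dy\in\mathbb P_n .$$
For $j<q$, the value $Z^{(j)}(k)$ integrates $G$ against a polynomial of degree $q-1-j$ over $[k,N]$. By orthogonality, only intervals $I_l$ with $m_l\le q-1-j$ contribute. On these intervals we use (5) and (6), obtaining
$$|Z^{(j)}(k)|\le C_2\,e^{(q-1-j)\ell+\eta-V_*}.$$
Thus $Y=C_2^{-1}e^{V_*-\eta}Z$ is admissible.

**Step 4: The intervals after the first.** Put $a=\sum_{j>q}1/s_j$. Each $I_k$ with $k+1\le v^{1/4}$ contains an interior zero, so $a\to\infty$. Also $a\le|G(-1)|\le Ce^\eta$, by (6) and property 3.

The inequality $|1-x|\le e^{-x+x^2/2}$ holds for every real $x$. It gives $|G(s)|\le s^qe^{-as/2}$ for $1\le s\le a/C_1$. For larger $s\le N$, we use (6) and $V\le V_*$. Hence
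$$\tau:=\int_1^Ns^q|G(s)|\,ds\le Ce^{-a/4}+Ca^{1-5q}=o(a^{-2q-1}).$$
On $[0,N]$, write $Z=Z_0+Z_1$, where $Z_0$ and $Z_1$ collect the contributions of $y<1$ and $y>1$, respectively. Direct estimation and Fubini's theorem give
$$\max_{[0,N]}|Z_1|+\int_0^N|Z_1'(s)|s^{-\alpha}\,ds\le C\tau.\tag{7}$$

**Step 5: The first interval.** The function $Z_0$ vanishes for $s\ge1$. On $[0,1]$ it is a polynomial with $Z_0^{(q)}=(-1)^qG$. It has a $q$-fold zero at $1$ by definition, and at $0$ by orthogonality. A further zero in $(0,1)$ would give $G$ at least $q+1$ zeros there, by Rolle's theorem. So $Z_0$ has constant sign, and
$$\Big|\int_0^1Z_0's^{-\alpha}\,ds\Big|=\alpha\int_0^1|Z_0|s^{-1-\alpha}\,ds\ge\alpha\int_0^1|Z_0|\,ds.\tag{8}$$

On $[0,1/a]$ we have $\prod_{j>q}(1-s/s_j)\ge e^{-2}$. Some subinterval of length $c/a$ stays at distance at least $c/a$ from $s_1,\dots,s_q$. There $G$ has constant sign and $|G|\ge ca^{-q}$. Choose a smooth $\varphi\ge0$ supported inside it, with $\int\varphi\ge c/a$ and $|\varphi^{(q)}|\le Ca^q$. Then
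$$ca^{-q-1}\le\Big|\int G\varphi\Big|=\Big|\int Z_0\varphi^{(q)}\Big|\le Ca^q\int_0^1|Z_0| .$$
Thus $\int_0^1|Z_0|\ge ca^{-2q-1}$, which dominates (7).

By (8) and $a\le Ce^\eta$, both quantities in the proposition are at least $c\,e^{V_*-(2q+2)\eta}$. Let $N\to\infty$ and then $\gamma\downarrow1$. ∎

### D. Proofs of the Theorems

Put $\ell=\log(N/\omega)$, and associate with $P$ the polynomial
$$Y(s)=e^{(q-1)\ell}P(1-s/N).$$
Then $Y$ is admissible exactly when $\|P\|_{N,\omega}\le1$. Write $X=e^{-(q-1)\ell}\max_{[0,N]}|Y^{(q)}|$. If $\|P\|_{N,\omega}\le1$, Taylor expansion at the nearest node gives
$$\|P\|_\infty+\|P'\|_\infty/N\le C(1+X).\tag{9}$$
If in addition $\omega=1$ and $q\ge2$, it gives
$$\|P\|_\infty\le1+C/N+X,\qquad\|P'\|_\infty\le C+NX.\tag{10}$$
The standard facts used below, namely the Bernstein and Markov inequalities and the decay of Chebyshev coefficients, can be found in [16].

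**Proof of Theorem 1.** The hypotheses imply $\Lambda\to\infty$, $\Lambda=o(N)$, and $\kappa\ge1$ for large $N$. Put $w=\log(\kappa N^{-\alpha})+(q-1)\ell$. Then $B(w)=\Lambda$ and
$$LP=-\frac{\kappa e^{-w}}{\Gamma(1-\alpha)}\int_0^NY'(s)s^{-\alpha}\,ds.\tag{11}$$
Fix $\varepsilon\in(0,1)$, and let $n_\pm=\lfloor(1\pm\varepsilon)\sqrt{2N\Lambda}\rfloor$. The corresponding values $v_\pm$ are $O(\Lambda)$. Since the slope of $B$ is at most $q$, for large $N$ they satisfy
$$v_+\ge w+\varepsilon\Lambda/q,\qquad v_-\le w-\varepsilon\Lambda/q.$$

**Lower bound.** By Proposition 2 and (11), there is $P\in\mathbb P_{n_+}$ with $\|P\|_{N,\omega}\le1$ and $|LP|\ge2\kappa$. No formula with condition number at most $\kappa$ is exact on both $P$ and zero. Hence $d_N(\kappa)<n_+$.

Following [4], put $u=P/(\rho^{n_+}\|P\|_\infty)$. Bernstein's inequality for ellipses gives $u\in\mathcal A_\rho$. Any formula with condition number at most $\kappa$ satisfies $|\Phi[u]-\Phi[0]|\le|Lu|/2$. Its error on $u$ or on zero is therefore at least $|Lu|/4$. Proposition 1 and (9) give $\|P\|_\infty\le e^{C\Lambda}$, and $\Lambda=o(n_+)$. Thus
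$$E_N(\kappa)\ge\rho^{-(1+o(1))n_+}.$$

**Exactness up to degree $n_-$.** We claim that, for large $N$,
$$|LP|\le\kappa\qquad\text{if }P\in\mathbb P_{n_-}\text{ and }\|P\|_{N,\omega}\le1.\tag{12}$$
Proposition 1 gives $X\le\kappa N^{-\alpha}e^{-c\Lambda}$. In case (a), (1) and (9) yield $|LP|\le CN^\alpha+C\kappa e^{-c\Lambda}=o(\kappa)$, which proves (12).

In case (b), put $A=\kappa N^{1-\alpha}$. Then $c\Lambda\le\log A\le\Lambda$, so (10) gives
$$\|P'\|_\infty\le Ae^{-c\Lambda}\le e^\Lambda .$$
Let $\delta=\lceil\Lambda^2\rceil/N$, $R=\lceil\Lambda\rceil$ and $\theta=R\delta\le4\Lambda^3/N$.

Suppose first that $\theta\le1/4$, and let $M_k=\max_{[k\delta,1-k\delta]}|P'|$ for $0\le k\le R$. For $k<R$, Bernstein's derivative inequality bounds $|P''|$ by $n_-M_k\sqrt{2/\delta}$ on the next smaller interval. The endpoints of that interval are nodes, and $|P'|\le1$ at all nodes. Hence
$$M_{k+1}\le1+\beta M_k,\qquad\beta=\sqrt{2/\Lambda}.$$
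It follows that $M_R\le(1-\beta)^{-1}+\beta^Re^\Lambda=1+o(1)$.

Thus $|P'|\le1+o(1)$ outside a subset of $[0,1]$ of measure at most $4\theta$. This statement is trivially true if $\theta>1/4$. In either case,
$$|LP|\le\frac{1+o(1)}{\Gamma(2-\alpha)}+C\theta^{1-\alpha}Ae^{-c\Lambda}\le\frac{1+o(1)}{\Gamma(2-\alpha)}+C\Lambda^3e^{-c\Lambda}\kappa\le\kappa .$$
This proves (12). By the Hahn–Banach theorem, $L$ extends from the data of $\mathbb P_{n_-}$ to a linear formula with condition number at most $\kappa$. Hence $d_N(\kappa)\ge n_-$.

**Error of the optimal formula.** Let $n=d_N(\kappa)$. Exactness gives $|LP|\le\kappa\|P\|_{N,\omega}$ on $\mathbb P_n$. By the same extension argument, the minimum in (3) is at most $\kappa$.

The Chebyshev coefficients of $u\in\mathcal A_\rho$ are bounded by $2\rho^{-k}$. By Markov's inequality, the tail of the series beyond degree $n$ has $C^q[0,1]$ norm at most $Cn^{2q}\rho^{-n}$. Consequently
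$$|Lu-\Phi_n[u]|\le C\kappa n^{2q}\rho^{-n}=\rho^{-(1+o(1))n},$$
because $\log\kappa\le\Lambda+\alpha\log N=o(n)$. Since $\varepsilon$ was arbitrary, the theorem follows. ∎

**Proof of Theorem 2.** Here $\ell=\log N$. Proposition 1 and (10) bound $K_q$ from above. Proposition 2 and the polynomial $P=1$ bound it from below. Together they give
$$\max\big(1,N^{1-q}e^{(1-o(1))v}\big)\le K_q(n,N)\le1+C/N+N^{1-q}e^{(1+o(1))v}.\tag{13}$$
Now $B((q-1)\ell)=q(q-1)\ell/2$, and $B$ has slope $q$ beyond $(q-1)\ell$. Hence
$$\big(v-(q-1)\ell\big)_+=\Big(\frac{n^2}{2qN}-\frac{q-1}2\log N\Big)_+,$$
which proves the asymptotic formula.

For $n=\lfloor(1\pm\varepsilon)n_*\rfloor$, the slope bounds give $\pm\big(v-(q-1)\log N\big)\ge c\log N$. The two threshold statements follow from (13) and the monotonicity of $K_q$ in $n$. ∎

## References

[1] J. Hou, Z. Ma, S. Ying, Y. Li, HNS: An efficient Hermite neural solver for solving time-fractional partial differential equations, arXiv:2310.04789 (2023).

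[2] G. Pang, L. Lu, G. E. Karniadakis, fPINNs: Fractional physics-informed neural networks, SIAM J. Sci. Comput. 41 (2019).

[3] Y. Lin, C. Xu, Finite difference/spectral approximations for the time-fractional diffusion equation, J. Comput. Phys. 225 (2007).

[4] R. B. Platte, L. N. Trefethen, A. B. J. Kuijlaars, Impossibility of fast stable approximation of analytic functions from equispaced samples, SIAM Rev. 53 (2011) 308–318.

[5] D. Coppersmith, T. J. Rivlin, The growth of polynomials bounded at equally spaced points, SIAM J. Math. Anal. 23 (1992).

[6] E. A. Rakhmanov, Bounds for polynomials with a unit discrete norm, Ann. of Math. 165 (2007) 55–88.

[7] B. Adcock, R. B. Platte, A. Shadrin, Optimal sampling rates for approximating analytic functions from pointwise samples, arXiv:1610.04769.

[8] B. Adcock, A. Shadrin, Fast and stable approximation of analytic functions from equispaced samples via polynomial frames, arXiv:2110.03755.

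[9] F. Dell'Accio, F. Marcellán, F. Nudo, Constrained mock-Chebyshev least squares approximation for Hermite interpolation, preprint (2024).

[10] B. Deng, J. Zhang, Z. Zhang, Superconvergence points of integer and fractional derivatives of special Hermite interpolations and its applications in solving FDEs, ESAIM: M2AN 53 (2019) 1061–1082.

[11] E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, Sb. Math. 187 (1996).

[12] P. D. Dragnev, E. B. Saff, Constrained energy problems with applications to orthogonal polynomials of a discrete variable, J. Anal. Math. 72 (1997).

[13] O. Davydov, R. Schaback, Minimal numerical differentiation formulas, arXiv:1611.05001.

[14] M. Leshno, V. Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993).

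[15] J. R. Rice, A path independent integral and the approximate analysis of strain concentration by notches and cracks, J. Appl. Mech. 35 (1968).

[16] R. A. DeVore, G. G. Lorentz, *Constructive Approximation*, Springer, 1993.
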